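# A Short Proof of Order Optimality for the Data-driven Morozov Principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramlau and Teschke proved an error bound of order $\sigma^{1/2}$ for the minimizer of the expected Tikhonov functional of a Sobolev embedding. They assume the source condition $x_*=i^*w$ and use a discrepancy principle in which the noise level $\sigma$ is estimated from $M\ge2$ observations. We derive their bound, with a smaller constant, from elementary inequalities that hold for each sample separately. The proof needs no independence of the observations, no unbiasedness of the variance estimator and no comparison of values of the functional. As in the original proof, the bound itself refers to a non-random parameter. For a parameter that depends on the sample, the same argument gives the bound in mean square, and an example shows that it need not hold almost surely.

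*Key words and phrases*: Discrepancy principle, Sobolev embedding operator, Tikhonov regularization, repeated measurements

*2020 AMS Mathematics Subject Classification*: 65J20, 65J22, 47A52

## 1 Introduction

Let $s>0$ and let $i:H^s(\Omega)\to L_2(\Omega)$ be the embedding of the periodic Sobolev space on $\Omega=[0,2\pi)$. The problem is to recover $x_*\in H^s$ from data $x^\varepsilon=x_*+\varepsilon$, where $\mathsf E\varepsilon=0$ and the level $\sigma^2=\mathsf E\|\varepsilon\|_2^2<\infty$ is unknown. For $u=\sum_k\hat u_ke^{ik\cdot}$ we use the norms

$$\|u\|_2^2=\sum_k|\hat u_k|^2,\qquad \|u\|_s^2=\sum_k\lambda_k|\hat u_k|^2,\qquad \lambda_k=(1+k^2)^s .$$

Ramlau and Teschke [6] regularize the problem by the functional

$$J_{\alpha,\varepsilon}(u)=\mathsf E\|x^\varepsilon-iu\|_2^2+\alpha\|u\|_s^2=\sigma^2+\|x_*-u\|_2^2+\alpha\|u\|_s^2 . \tag{1.1}$$

Minimizing over each coefficient gives its minimizer

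$$x_\alpha=T_\alpha x_*,\qquad\text{where}\quad T_\alpha u=\sum_k\frac{\hat u_k}{1+\alpha\lambda_k}\,e^{ik\cdot}. \tag{1.2}$$

They choose $\alpha$ by comparing the residuals of $M\ge 2$ observations with their sample variance, up to a tolerance $C\ge1$. Their main result [6, Theorem 3.1] is that, if $x_*=i^*w$, this choice yields

$$\|x_\alpha-x_*\|_s\le\sqrt{2\|w\|(C+1)}\;\sigma^{1/2}. \tag{1.3}$$

This is the optimal order for this source condition (the case $\nu=1$). Their proof takes expectations in the rule with $\alpha$ held fixed. It uses the covariances of the residuals, to show that the variance estimator is unbiased, and a stochastic version of the variational estimate of Engl, Kunisch and Neubauer [2]. Both the upper and the lower inequality of the rule enter.

There is a well-known short variational proof for deterministic data, see Groetsch [3] and Kirsch [5]. It needs the residual to be at least the true data error, which an estimated noise level does not guarantee for a given sample. The closest work to ours is that of Harrach, Jahn and Potthast [4, proof of Theorem 4]. Following [1, Theorem 4.17], they bound the approximation error by the interpolation inequality and the triangle inequality. They control the sample variance by the law of large numbers, since their aim is a rate in probability for the noisy reconstruction as $M\to\infty$.

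We take the splitting by the triangle inequality from [1, 4]. Our simplification is to compare the sample variance with the noise actually present in the sample, instead of with $\sigma^2$. The error estimate then becomes deterministic, and no statistical property of the estimator has to be proved. What remains is one expansion of a square and one application of the Cauchy–Schwarz inequality to a Fourier sum. Expectations are taken only in the last step, so that $\alpha$ may depend on the sample. Like (1.3), all our estimates concern the minimizer $x_\alpha$ of (1.1), and not $T_\alpha$ applied to noisy data.

Section 2 introduces the residuals and the variance estimator, and Section 3 contains the rule and the theorem. Section 4 discusses the scope of the theorem and is not needed for its proof.

Throughout, $k$ may range over $\mathbb Z$ or, for data on the grid $t_j=2\pi j/N$, over $\{0,\dots,N-1\}$. On the grid we have $\|u\|_2^2=N^{-1}\sum_j|u(t_j)|^2$. The factor $N^{-1/2}$ in the residuals of [6] is thus part of our norm, and for identically distributed noise values $\sigma^2$ is their common variance.

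## 2 Noise Level Estimation

Let $M\ge2$ and suppose that we observe

$$x_m^\varepsilon=x_*+\varepsilon_m,\qquad \mathsf E\|\varepsilon_m\|_2^2=\sigma^2,\qquad m=1,\dots,M. \tag{2.1}$$

A bar denotes the average over $m$; in particular $\bar x=x_*+\bar\varepsilon$ is the averaged observation. The residuals, their mean square and the variance estimator of [6, (2.9), (2.10)] are

$$r_m=T_\alpha\bar x-x_m^\varepsilon,\qquad R_\alpha^2=\frac1M\sum_{m=1}^M\|r_m\|_2^2,\qquad \mathcal S^2=\frac1{M-1}\sum_{m=1}^M\|r_m-\bar r\|_2^2 .$$

We compare them with the noise level $\delta$ of the sample, defined by

$$\delta^2=\frac1M\sum_{m=1}^M\|\varepsilon_m\|_2^2,\qquad\text{so that}\qquad \mathsf E\delta^2=\sigma^2. \tag{2.2}$$

Finally, put $Q_\alpha=Id-T_\alpha$. By (1.2), this operator multiplies the $k$-th coefficient by $q_k=\alpha\lambda_k/(1+\alpha\lambda_k)\in(0,1)$, and $x_*-x_\alpha=Q_\alpha x_*$.

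**Lemma 2.1** *For every sample and every $\alpha>0$,*

$$\mathcal S^2\le2\delta^2\qquad\text{and}\qquad\|Q_\alpha x_*\|_2\le R_\alpha+\delta .$$

**Proof** We have $r_m-\bar r=\bar\varepsilon-\varepsilon_m$. Expanding the squares gives

$$\mathcal S^2=\frac M{M-1}\left(\delta^2-\|\bar\varepsilon\|_2^2\right)\le2\delta^2 .$$

Next, $\bar r=-Q_\alpha x_*-Q_\alpha\bar\varepsilon$. The norm of an average is at most the root mean square of the norms, so

$$\|Q_\alpha x_*\|_2\le\|\bar r\|_2+\|\bar\varepsilon\|_2\le R_\alpha+\delta . \qquad\blacksquare$$

## 3 The Discrepancy Principle and Its Convergence Rate

We first bound the error for an arbitrary parameter. Testing $\langle i^*w,u\rangle_s=\langle w,u\rangle_2$ with $u=e^{ik\cdot}$ shows that the source condition $x_*=i^*w$ means $\lambda_k\hat x_{*,k}=\hat w_k$ for all $k$.

**Proposition 3.1** *Let $x_*=i^*w$ with $w\in L_2$. For every sample and every $\alpha>0$,*

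$$\|x_\alpha-x_*\|_s^2\le\|w\|_2\,(R_\alpha+\delta). \tag{3.1}$$

**Proof** By $q_k\le1$ and the Cauchy–Schwarz inequality,

$$\|x_\alpha-x_*\|_s^2=\sum_k\lambda_kq_k^2|\hat x_{*,k}|^2\le\sum_k|\hat w_k|\,|q_k\hat x_{*,k}|\le\|w\|_2\,\|Q_\alpha x_*\|_2 . \tag{3.2}$$

Now apply Lemma 2.1. ■

Inequality (3.2) is the case $\nu=1$ of the classical estimate that is obtained by interpolation in [1] and recorded in [4, Proposition 1].

**Definition 3.1** ([6, Definition 3.1]) *Given $C\ge1$, a parameter $\alpha>0$ satisfies the data-driven Morozov principle if*

$$\mathcal S^2\le R_\alpha^2\le C^2\mathcal S^2. \tag{3.3}$$

**Theorem 3.1** *Assume (2.1) with $M\ge2$. Let $x_*=i^*w$ with $w\in L_2$, let $C\ge1$, and put $c=\sqrt2\,C+1$.*

1. *Let $\alpha>0$ be non-random. If (3.3) holds almost surely, or merely $\mathsf ER_\alpha^2\le C^2\,\mathsf E\mathcal S^2$, then*
$$\|x_\alpha-x_*\|_s\le\sqrt{c\,\|w\|_2}\;\sigma^{1/2}\le\sqrt{2\|w\|_2(C+1)}\;\sigma^{1/2}.$$

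2. *Let $\alpha>0$ be a measurable function of the sample. If (3.3) holds almost surely, or merely $\mathsf ER_\alpha^2\le C^2\,\mathsf E\mathcal S^2$, then*
$$\mathsf E\|x_\alpha-x_*\|_s^2\le c\,\|w\|_2\,\sigma .$$

3. *For each individual sample and each $\alpha>0$ satisfying the upper inequality in (3.3),*
$$\|x_\alpha-x_*\|_s^2\le c\,\|w\|_2\,\delta .$$
*In particular, (1.3) holds for such $\alpha$ whenever $\delta^2\le2\sigma^2$.*

**Proof** In assertion 3, Lemma 2.1 gives $R_\alpha\le C\mathcal S\le\sqrt2\,C\delta$, which we insert into (3.1). The last claim follows from $c\le\sqrt2\,(C+1)$.

In assertion 2, Lemma 2.1 and (2.2) give $\mathsf ER_\alpha^2\le2C^2\sigma^2$. Hence $\mathsf ER_\alpha\le\sqrt2\,C\sigma$, and likewise $\mathsf E\delta\le\sigma$. It remains to take the expectation in (3.1).

Assertion 1 is assertion 2 for constant $\alpha$, since $x_\alpha$ is then non-random. ■

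Assertion 1 contains Theorem 3.1 of [6]. There it is assumed that $w\in H^s$. Since $\|w\|_2\le\|w\|_s$, we obtain (1.3) with either norm of $w$.

## 4 Further Remarks

### 4.1 Parameters that depend on the sample

The statement in [6] does not say whether $\alpha$ is random. The following example shows that, for random $\alpha$, the expectation in assertion 2 cannot be dropped: (1.3) may fail with positive probability.

Work on the grid with independent real $\mathsf N(0,\sigma^2)$ noise values, where $0<\sigma<1/(8(C+1))$. Let $x_*=w$ be the constant function $1$. The right-hand side of (1.3) is then less than $1/2$, and its left-hand side equals $\alpha/(1+\alpha)$. Recall from the proof of Lemma 2.1 that $\mathcal S$ does not depend on $\alpha$. Expanding $R_\alpha^2$ about $\bar r=-Q_\alpha\bar x$ gives

$$R_\alpha^2-\mathcal S^2=\|Q_\alpha\bar x\|_2^2-\mathcal S^2/M . \tag{4.1}$$

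Consider the samples with

$$\|Q_1\bar x\|_2<\mathcal S/\sqrt M<\|\bar x\|_2 .$$

They form an open subset of $\mathbb R^{NM}$, which contains the samples with $\bar x=1$ and $\mathcal S=\frac34\sqrt M$. This set therefore has positive probability. On it, $\|Q_\alpha\bar x\|_2$ increases continuously to $\|\bar x\|_2$ as $\alpha\to\infty$. By (4.1), some $\alpha$ gives $R_\alpha=\mathcal S$ and thus satisfies (3.3), and every solution of (3.3) has $\alpha>1$. For all these solutions the error exceeds $1/2$.

On the other hand, for independent noise values on the grid with a fixed common law, $\delta^2$ is an average of $NM$ independent, identically distributed variables of mean $\sigma^2$. The condition $\delta^2\le2\sigma^2$ of assertion 3 then holds with probability tending to one as $NM\to\infty$.

### 4.2 Other forms of the residual

The proof in [6] also works with the residuals $T_\alpha x^\varepsilon-x^\varepsilon$ and $x_\alpha-x^\varepsilon$. For non-random $\alpha$, both have expectation $-Q_\alpha x_*$. If either has mean square norm at most $C^2\sigma^2$, then $\|Q_\alpha x_*\|_2\le C\sigma$. Under the source condition, (3.2) alone gives $\|x_\alpha-x_*\|_s^2\le C\|w\|_2\sigma$. So (1.3) holds for these versions of the rule as well.

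### 4.3 Other operators

The Fourier basis is only a convenience. Let $A$ be a bounded linear operator between Hilbert spaces, let $x_*=A^*w$, and let the data be $y_m=Ax_*+\varepsilon_m$ with noise as in (2.1). Put

$$T_\alpha=A^*(AA^*+\alpha)^{-1},\qquad x_\alpha=T_\alpha Ax_*,\qquad r_m=AT_\alpha\bar y-y_m .$$

The operator $Q_\alpha=Id-AT_\alpha=\alpha(AA^*+\alpha)^{-1}$ has norm at most one, so Lemma 2.1 holds with $Q_\alpha Ax_*$ in place of $Q_\alpha x_*$. Since $x_*-x_\alpha=A^*Q_\alpha w$, line (3.2) becomes

$$\|x_\alpha-x_*\|^2=\langle Q_\alpha w,Q_\alpha Ax_*\rangle\le\|w\|\,\|Q_\alpha Ax_*\| .$$

Theorem 3.1 follows with the same constants. This covers Sobolev embeddings in higher dimensions and on other domains.
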